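\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{The Statistical Limits of Vector Copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A vector copula is obtained by sending each of several random vectors to a uniform vector of the same dimension, through an invertible map determined by its marginal distribution. This paper studies inference for all choices of these maps at once, when the marginals are unknown and only assumed absolutely continuous. Let $d\ge2$ be the largest dimension of the vectors. No vector copula can be estimated in the supremum norm at a worst-case rate better than $n^{-1/(2d)}$. One built from recursive median splits attains this rate, and gives root-$n$ estimators in regular parametric families, uniformly over the marginals. The optimal transport vector copula of Fan and Henry has no uniformly consistent estimator. Finally, a vector copula has a consistent estimator whose distribution is free of the marginals if and only if it is, up to relabeling, the classical copula of fixed one-to-one scalar encodings of the vectors. No such vector copula is invariant to location shifts.
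\end{abstract}

\maketitle

\section{Introduction}

Statistical work with copulas starts from the factorization of \citet{Sklar}. A distribution function $F$ with continuous univariate marginals $F_1,\ldots,F_K$ can be written in exactly one way as
\begin{equation}\label{eq:sklar}
F(x_1,\ldots,x_K)=C(F_1(x_1),\ldots,F_K(x_K))
\end{equation}
with $C$ a copula. Three further facts make $C$ usable when the marginals are unknown. (i) It can be estimated from $n$ observations at the rate $n^{-1/2}$, uniformly in $F$, just as if the marginals were known. (ii) The estimator can be built from ranks, so that its distribution depends on $C$ alone. (iii) The copula is invariant under increasing transformations, and there are enough of these to turn any marginal with a positive density into any other. Rank correlations, pseudo-likelihood estimation \citep{GGR} and simulated critical values rely on these facts.

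When the dependence of interest is between groups of variables, such as regional stock markets, the marginals are multivariate. \citet{GQR} show that (\ref{eq:sklar}) must then be abandoned, since only the product copula returns a distribution function for all such marginals. The known remedy replaces $F_k$ with an invertible map that sends the $k$-th vector to a uniform vector on a cube of the same dimension. \citet{LSS} use the Rosenblatt transform. \citet{FH} use optimal transport, call the joint distribution of the transformed vectors a \emph{vector copula}, and prove the counterpart of Sklar's theorem. They single out estimation and inference as the main task that remains.

The factorization, however, holds for every choice of such maps, and there are infinitely many choices. If (i), (ii) or (iii) fails for one of them, one may hope to do better with another. The question is therefore how much of classical copula inference \emph{any} vector copula can retain.

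We answer this question for unknown, absolutely continuous and otherwise unrestricted marginals. Let $d\ge2$ be the largest dimension of the vectors. First, the best worst-case rate in the supremum norm, over all choices of maps and all estimators, is exactly $n^{-1/(2d)}$. Property (i) is thus lost as soon as one marginal is bivariate. It is lost pointwise too: no estimator is root-$n$ consistent at every distribution with a smooth positive density. Second, for optimal transport maps no rate can be guaranteed at all, and even the Gaussian vector copula has no estimator that is consistent uniformly over the marginals. Third, property (ii) characterizes classical copulas. A consistent estimator with a margin-free distribution exists only if each vector is encoded, once and for all, as a real number and then ranked in the usual way. The same conclusion follows from (iii) together with uniform consistency. Such an encoding cannot be invariant to location shifts. Fourth, the optimal rate is attained by a simple construction based on medians. For this construction, regular parametric families can be estimated at the rate $n^{-1/2}$ in every dimension, uniformly over the marginals.

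\subsection*{Related literature}

The impossibility theorem of \citet{GQR} concerns the functional form (\ref{eq:sklar}), and vector copulas escape it. Our results concern the whole class of constructions that escape it in this way.

Optimal transport ranks are developed in \citet{CGHH} and \citet{HBCM}. They give distribution-free tests of independence \citep{DS,SDH}, and their empirical versions are consistent at every absolutely continuous distribution \citep{DS}. Under regularity conditions on the transport, \citet{GS} obtain rates, and \citet{GMS} and \citet{Kono} obtain root-$n$ limit theorems for potentials and functionals in dimensions two and three. \citet{BNH} propose Bayesian inference for a Gaussian model with arbitrary multivariate marginals. Each of these papers fixes a notion of rank. We know of no earlier lower bound that holds for all notions.

Several of our tools are borrowed. Using Ramsey's theorem to make an arbitrary procedure depend on order alone goes back to \citet{Yao} and \citet{MSM}, and \citet{DKN} use it for lower bounds in distribution testing. Our treatment of optimal transport is inspired by its degeneration to the Rosenblatt transform under anisotropic scaling \citep{CGS}. One step in the characterization of classical copulas adapts the identification of points by rooted moments in graph limit theory \citep{LS}. Recursive median partitions are classical \citep[Chapter~20]{DGL}. \citet{NIO} use them to define transport maps, and \citet{AM} study related tree-based distribution functions. What we add for these maps is the distribution-free error bound and its optimality.

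\subsection*{Notation and conventions}

Let $K\ge2$, let $Y=(Y_1,\ldots,Y_K)$ have blocks $Y_k\in\R^{d_k}$, and put $d=\max_kd_k$ and $D=\sum_kd_k$. The distribution $P$ of $Y$ has marginals $P_k$. Unless stated otherwise, $P$ ranges over all absolutely continuous distributions on $\R^D$. A generic block is written $X$, with dimension $m$ and distribution $G$, and $\mu$ is the uniform distribution on $[0,1]^m$. The symbol $\#$ denotes push-forward, $e_l$ is the $l$-th coordinate vector, and $\rk(v^1,\ldots,v^n)$ is the vector of ranks of distinct real numbers. Superscripts index observations, which are independent and identically distributed. A statistic is a Borel function of a sample. An estimator $\hat C_n$ is a jointly Borel function of a sample of size $n$ and of $u\in[0,1]^D$, with values in $[0,1]$.

\subsection*{Organization of the paper}

Section~\ref{sec:limits} gives the lower bounds and the characterization of classical copulas. Section~\ref{sec:median} constructs the rate-optimal vector copula. Appendix~\ref{app:prelim} states the classical results we use, and Appendix~\ref{app:proofs} contains the proofs.

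\section{Vector Copulas with Unknown Marginals}\label{sec:limits}

We first isolate what a vector version of Sklar's theorem requires. We then show that any statistical procedure can be forced to behave like a univariate rank procedure, and draw the consequences.

\subsection{Rank systems}

\begin{definition}[Rank systems and constructions]
A \emph{rank system} on $\R^m$ assigns to each absolutely continuous distribution $G$ a Borel map $R_G:\R^m\to[0,1]^m$ that satisfies $R_G\#G=\mu$ and is one-to-one on a set of full $G$-measure. Its almost everywhere inverse is written $Q_G$. A \emph{construction} is a choice of one rank system for each block. The \emph{vector copula} $C_P$ is then the distribution function of $U=(U_1,\ldots,U_K)$, where $U_k=R_{P_k}(Y_k)$.
\end{definition}

We assume no continuity of $R_G$, and not even measurability in $G$. Every construction has a Sklar theorem. Indeed, if $U$ has uniform blocks and distribution function $C$, the law of $(Q_{P_1}(U_1),\ldots,Q_{P_K}(U_K))$ is the unique distribution with marginals $P_k$ and vector copula $C$. It is absolutely continuous exactly when $C$ has a density.

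\citet{FH} take $R_G$ to be the gradient of a convex function. This system is \emph{monotone}, meaning that $(R_G(x)-R_G(x'))^\top(x-x')\ge0$ for all $x,x'$ in a set of full $G$-measure. The Rosenblatt transform is another rank system, as is any rule that selects for each $G$ an invertible composition of transport maps from $G$ to $\mu$.

\subsection{Reduction to univariate ranks}

\begin{lemma}[Rank reduction]\label{lem:ramsey}
For $j\le J$, let $f_j$ be a bounded Borel function on $(\R^m)^{n_j}$. Let $l\le m$ and $0<\delta<1/2$. There are a distribution $G$ with a smooth density and functions $\tilde f_j$ of permutations, with $\|\tilde f_j\|_\infty\le\|f_j\|_\infty$, such that the following hold.
\begin{enumerate}
\item For independent $X^i\sim G$ and each $j\le J$,
\[
\E\big|f_j(X^1,\ldots,X^{n_j})-\tilde f_j(\rk(X^1_l,\ldots,X^{n_j}_l))\big|\le\delta .
\]
\item $G$ is carried by finitely many balls of radius $\delta$, each of mass at most $\delta$, centered at distinct points $ie_l$ with integer $i\ge1/\delta$.
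\end{enumerate}
\end{lemma}

Under $G$, the given functions see essentially nothing but the order of the observations along one axis. The lemma makes no reference to a rank system, which is why it applies to all of them.

\subsection{A universal lower bound}

Let $\mathcal S$ be the set of distributions on $\R^D$ with a positive $C^\infty$ density. Give it the topology of convergence of the densities in $L^1$ and, with all their derivatives, locally uniformly. It is a $G_\delta$ subset of a Fr\'echet space, hence a Baire space. Number the blocks so that $d_1=d$, and let
\[
\rho(P)=\big(\E[U_{1l}U_{21}]\big)_{l\le d_1}.
\]
Up to centering and scale, this is a vector of Spearman correlations between the first two blocks.

\begin{theorem}[Universal lower bound]\label{thm:lower}
Let $d\ge2$.
\begin{enumerate}
\item For each nonempty open set $\mathcal O\subset\mathcal S$ there are $c>0$ and $n_0$ such that, for every construction, every $n\ge n_0$ and every estimator $\hat C_n$,
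\[
\sup_{P\in\mathcal O}P^n\big(\|\hat C_n-C_P\|_\infty\ge c\,n^{-1/(2d)}\big)\ge\frac13 .
\]
\item Fix a construction and positive numbers $r_n=o(n^{-1/(2d)})$. No sequence of estimators satisfies $\|\hat C_n-C_P\|_\infty=O_P(r_n)$ at every $P\in\mathcal S$. If the sequence is consistent at every $P\in\mathcal S$, the set of $P$ at which it has this rate is meager.
\end{enumerate}
Both statements also hold for the estimation of $\rho(P)$ in place of $C_P$.
\end{theorem}

With known marginals the $U^i$ are observed and the rate is $n^{-1/2}$, so the whole loss is due to the marginals. For blocks of dimensions two and three, as in the contagion study of \citet{FH}, the bound is $n^{-1/6}$.

The exponent has a simple origin. Univariate ranks locate an observation only up to a set of probability about $n^{-1/2}$. The rank map sends that set to a subset of the cube of comparable volume, whose diameter is at least of order $n^{-1/(2d)}$.

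\subsection{Optimal transport vector copulas}

A monotone rank map sends the same set to a thin slab, whose diameter does not shrink at all.

\begin{theorem}[Monotone ranks]\label{thm:monotone}
Suppose $d_1=d\ge2$ and all rank systems are monotone.
\begin{enumerate}
\item Theorem~\ref{thm:lower} holds for this construction with $1$ in place of $n^{-1/(2d)}$. In particular, no estimator is uniformly consistent, and no estimator has a prescribed rate $r_n\to0$ at every $P\in\mathcal S$.
\item Let two vector copulas with densities give the same law to $(U_{1l},U_2,\ldots,U_K)$ for some $l$. For any bounded statistic, any marginals $P_2,\ldots,P_K$ and any $\eta>0$, there is a smooth marginal $P_1$ for which the means of the statistic under the two vector copulas differ by at most $\eta$.
\item Let $d_k\ge2$ for all $k$. If the law of a statistic depends on $P$ only through $C_P$, then it does not depend on $P$.
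\end{enumerate}
\end{theorem}

Part (3) shows that the distribution-freeness of optimal transport ranks under independence does not extend to an analogue of property (ii).

\begin{example}[Gaussian vector copulas]\label{ex:gauss}
Let $K=2$ and $d_1\ge2$. The Gaussian vector copula is obtained by applying the standard normal distribution function to each coordinate of a centered normal vector whose covariance has identity diagonal blocks and off-diagonal block $\Omega_{12}$. The law of $(U_{1l},U_2)$ involves only the $l$-th row of $\Omega_{12}$. With optimal transport ranks, part (2) shows that two matrices with a common row cannot be told apart uniformly over the marginals, whatever the sample size. Hence $\Omega_{12}$ has no uniformly consistent estimator. If $\Omega_{12}$ has a zero row, a test of independence that is valid for all marginals has worst-case power against it no greater than its level.
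\end{example}

\subsection{Margin-free inference and invariance}

Call a statistic \emph{margin-free} if its law depends on $P$ only through $C_P$. There is one artificial way to obtain many such statistics.

\begin{definition}[Scalar rank systems]
A rank system is \emph{scalar} if there are Borel maps $\tau:\R^m\to[0,1]$, one-to-one outside a Lebesgue null set, and $\sigma:[0,1]\to[0,1]^m$ such that, for every $G$,
\begin{equation}\label{eq:scalar}
R_G(x)=\sigma\big(G\{x':\tau(x')\le\tau(x)\}\big)\quad\text{for $G$-almost every }x .
\end{equation}
\end{definition}

For instance, $\tau$ may interleave the digits of the coordinates, after mapping each to $(0,1)$, and $\sigma$ may separate digits again. The map $\sigma$ is necessarily an isomorphism of measure spaces. If all rank systems are scalar, $C_P$ is a fixed relabeling of the classical copula of $(\tau_1(Y_1),\ldots,\tau_K(Y_K))$.

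For property (iii), note that $T=Q_{G'}\circ R_G$ always preserves the ranks of a vector with distribution $G$. This is the comonotonic invariance of \citet{FH}. An increasing function of a real variable does more, since it preserves ranks whatever the distribution.

\begin{definition}[Full invariance]
A rank system is \emph{fully invariant} if, whenever $G$ and $G'$ have positive densities, the map $T=Q_{G'}\circ R_G$ satisfies $R_{T\#G''}\circ T=R_{G''}$, $G''$-almost everywhere, for every absolutely continuous $G''$.
\end{definition}

\begin{theorem}[Characterization of classical copulas]\label{thm:rigid}
For any construction, the following are equivalent.
\begin{enumerate}
\item All rank systems are scalar.
\item Some sequence of margin-free estimators of $C_P$ is consistent at every $P$.
\item There are countably many bounded statistics whose means depend on $P$ only through $C_P$ and together determine $C_P$.
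\item All rank systems are fully invariant, and some sequence of estimators satisfies $\sup_P\E\|\hat C_n-C_P\|_\infty\to0$.
\end{enumerate}
\end{theorem}

Condition (3) says that the vector copula is determined by dependence measures which, like Kendall's tau, have bounded unbiased estimators. The implication from (3) to (1) does not need irregular marginals. Remark~\ref{rem:small} shows that it holds within the class of finite Gaussian mixtures.

\begin{corollary}[Impossibility]\label{cor:shift}
Let $d\ge2$, and suppose that adding constant vectors to the blocks never changes the vector copula. Then none of the conditions of Theorem~\ref{thm:rigid} holds. In particular, there is no consistent margin-free estimator.
\end{corollary}

The Rosenblatt transform is fully invariant and unaffected by shifts. By the corollary, the linkages of \citet{LSS} have no uniformly consistent estimator when $d\ge2$.

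\section{Median Vector Copulas}\label{sec:median}

Neither optimal transport nor the Rosenblatt transform reaches the bound of Theorem~\ref{thm:lower}. This section gives a construction that does.

\subsection{Median ranks}

Given $G$, define boxes $A_s$, indexed by finite binary words, starting from $A_\varnothing=\R^m$. If $s$ has length $|s|=im+l-1$ with $1\le l\le m$, cut $A_s$ at the smallest median of the $l$-th coordinate under $G(\cdot\mid A_s)$. Call the lower part $A_{s0}$ and the upper part $A_{s1}$. Each $x$ thereby receives an infinite address $s_1s_2\ldots$

\begin{definition}[Median ranks]
The \emph{median rank} of $x$ is
\[
R_G(x)=\Big(\sum_{i\ge0}2^{-i-1}s_{im+l}\Big)_{l\le m}.
\]
The vector copula obtained from median ranks in every block is the \emph{median vector copula}.
\end{definition}

\begin{proposition}\label{prop:median}
Median ranks form a rank system. They are unchanged by strictly increasing transformations of the individual coordinates that preserve absolute continuity. If the coordinates are independent, median ranks equal the coordinatewise probability integral transforms, and hence the optimal transport ranks.
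\end{proposition}

The same cuts applied to $\mu$ on $(0,1]^m$ produce dyadic boxes $B_s$. Given a sample $X^1,\ldots,X^n$, put $S_\varnothing=\{1,\ldots,n\}$. Let $S_{s0}$ consist of the $\lceil|S_s|/2\rceil$ members of $S_s$ that are smallest in the coordinate prescribed above, and let $S_{s1}$ consist of the others. At depth $J=\lceil\log_2n\rceil$ each set has at most one member. The \emph{empirical median rank} of $X^i$ is the center of the box $B_s$ with $|s|=J$ and $i\in S_s$.

These ranks can be computed with $O(n\log n)$ comparisons. They are a uniformly random permutation of a fixed grid, so they also give distribution-free tests of independence.

\subsection{The optimal rate}

Let $\hat U^i$ collect the empirical median ranks of the blocks of $Y^i$, and let $\hat C_n^{\mathrm{med}}$ be the empirical distribution function of $\hat U^1,\ldots,\hat U^n$.

\begin{theorem}[Distribution-free error bound]\label{thm:upper}
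Let $d\ge2$. There is a universal constant $A$ such that, for every $n$ and every $P$ with absolutely continuous marginals, the median vector copula satisfies
\[
\E\|\hat C_n^{\mathrm{med}}-C_P\|_\infty\le A\,D\,n^{-1/(2d)} .
\]
\end{theorem}

Markov's inequality turns this into a finite-sample confidence band. Theorems~\ref{thm:lower} and~\ref{thm:upper} together give the rate announced in the introduction.

\begin{corollary}[Optimal rate over all vector copulas]
For fixed dimensions with $d\ge2$, as $n\to\infty$,
\[
\inf_{\mathrm{constructions}}\ \inf_{\hat C_n}\ \sup_P\ \E\|\hat C_n-C_P\|_\infty\asymp n^{-1/(2d)} .
\]
\end{corollary}

\subsection{Parametric families}

Call a family of vector copula densities $\{c_\theta:\theta\in\Theta\}$ \emph{regular} if $\Theta$ is a compact convex subset of a Euclidean space and $\theta\mapsto c_\theta\in L^1$ is one-to-one and continuously differentiable, with a one-to-one derivative at every point. Gaussian vector copulas are regular when the covariance ranges over a compact convex set of positive definite matrices.

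For an integer $q$, let $\hat\theta_n$ minimize $\sum_B|\hat p_B-\int_Bc_\theta|$. The sum is over the dyadic cubes $B\subset(0,1]^D$ of side $2^{-q}$, and $\hat p_B$ is the fraction of the $\hat U^i$ in $B$.

\begin{theorem}[Semiparametric estimation]\label{thm:param}
For each regular family there are $q$ and $A'$ such that $\E\|\hat\theta_n-\theta\|\le A'n^{-1/2}$ for all $n$, all $\theta\in\Theta$ and all $P$ whose median vector copula has density $c_\theta$.
\end{theorem}

This contrasts with Example~\ref{ex:gauss}. The family of vector copulas and the class of marginals are the same in both cases. The two statistical models differ because different rank systems join the one to the other.

\section*{Concluding remarks}

A Sklar theorem places no restriction on the choice of multivariate ranks, but inference with unrestricted marginals does. Once a block has dimension two or more, root-$n$ estimation of the whole vector copula is impossible for every choice, and consistent margin-free estimation is incompatible with location invariance. Median ranks keep coordinatewise invariance, the best possible nonparametric rate, and the parametric rate in regular models. In exchange, they may be discontinuous and they depend on the choice and order of the axes.

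Two limits of scope should be kept in mind. The least favorable marginals in Theorems~\ref{thm:lower} and~\ref{thm:monotone} are smooth but have very narrow peaks, so these theorems do not exclude faster rates under quantitative regularity assumptions. Also, descriptions of dependence that do not transform each marginal separately, such as that of \citet{Geenens}, lie outside our framework.

\appendix

\section{Preliminaries}\label{app:prelim}

\subsection{Classical results}

Besides the theorems of Baire and de Finetti and Pinsker's inequality, we use three results.

\emph{Ramsey's theorem} \citep{Ramsey}. If the $n$-element subsets of an infinite set are colored with finitely many colors, there is an infinite subset whose $n$-element subsets all have one color.

\emph{The L\"uroth--Noether theorem} \citep[Sections~1.1--1.2]{Schinzel}. A subfield of $\R(v)$ that contains $\R$ and a nonconstant polynomial equals $\R(\omega)$ for some polynomial $\omega\in\R[v]$.

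\emph{The uniform Glivenko--Cantelli bound} \citep[Section~8.3]{Vershynin}. For a universal constant $A_0$, the empirical distribution function of $n$ observations in $\R^D$ satisfies
\begin{equation}\label{eq:vc}
\E\|F_n-F\|_\infty\le A_0\sqrt{D/n}.
\end{equation}

We also note that a real random variable $W$ with density at most $M$ satisfies
\begin{equation}\label{eq:spread}
\E|W-w|\ge1/(4M)\quad\text{for every }w\in\R .
\end{equation}

\subsection{A binary submodel}

Write $X$ for the first block, $m$ for its dimension and $Z$ for the other blocks. Let $H$ be the standard normal distribution on the space of $Z$, and let $b$ take values $\pm1$ with $\int b\,dH=0$. For a marginal $G$ and a Borel function $a$ with $|a|\le1$ and $\int a\,dG=0$, put
\[
M_{G,a}(dx,dz)=(1+a(x)b(z))\,G(dx)H(dz).
\]
Under $M_{G,a}$ we have $X\sim G$ and $Z\sim H$, and the sign $\xi=b(Z)$ satisfies $\E[\xi\mid X]=a(X)$. Given $(X,\xi)$, the law of $Z$ is $H(\cdot\mid b=\xi)$, which involves neither $G$ nor $a$.

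\section{Proofs of results in the main text}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:ramsey}}

For each integer $i\ge1/\delta$ choose $x^i$ within distance $\delta/2$ of $ie_l$, in such a way that every $n_j$-tuple of distinct chosen points is a Lebesgue point of $f_j$, for each $j$. Independent uniform choices have this property almost surely.

Color each set $\{i_1<\cdots<i_{n_j}\}$ with the list, indexed by permutations $\pi$, of the values $f_j(x^{i_{\pi(1)}},\ldots,x^{i_{\pi(n_j)}})$, rounded toward zero to multiples of $\delta/3$. Ramsey's theorem, applied once for each $j$, gives an infinite set of indices on which every coloring is constant. Let $\tilde f_j(\pi)$ be the common rounded value. Keep $N$ of these indices, where $N\ge1/\delta$ and $N\ge3n_j^2\|f_j\|_\infty/\delta$ for all $j$.

Let $G$ be the law of $x^I+\eta W$. Here $I$ is uniform on the retained indices, $W$ is independent of $I$ with a smooth density supported in the unit ball, and $\eta<\delta/2$. Part (2) is clear. Samples in which an index is repeated contribute at most $2\|f_j\|_\infty n_j^2/(2N)\le\delta/3$ to the expectation in part (1). In the other samples, the $l$-th coordinates are ordered as the indices are. Rounding contributes at most $\delta/3$. The mean absolute difference between $f_j$ at the sample and at the centers tends to zero with $\eta$, by the Lebesgue point property. It is below $\delta/3$ for small $\eta$. \qed

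\medskip
We record a consequence of part (2). Let $V(x)=G\{x':x'_l\le x_l\}$, which is uniform under $G$. If $R=(R_1,\ldots,R_m)$ takes values in $[0,1]^m$ and is monotone on a set of full $G$-measure, then for $x,x'$ in a set of full $G$-measure,
\begin{equation}\label{eq:mono}
V(x)>V(x')+\delta\quad\Longrightarrow\quad R_l(x)\ge R_l(x')-2\delta\sqrt m .
\end{equation}
Indeed, such points lie in different balls, so $x-x'=te_l+r$ with $t\ge1$ and $\|r\|\le2\delta$. Monotonicity gives $0\le t(R_l(x)-R_l(x'))+2\delta\sqrt m$.

\subsection{Proof of Theorem~\ref{thm:lower}}

The number $\rho_l(P)$ is the integral over $[0,1]^2$ of the distribution function of $(U_{1l},U_{21})$. An estimator of $C_P$ thus gives an estimator of $\rho(P)$ whose error in the maximum norm is no larger. It suffices to treat estimators $\hat\rho$ with values in $[0,1]^m$, where $m=d$.

\emph{Step 1: The submodel.} Fix $P^0\in\mathcal O$. There is $\varepsilon\in(0,1)$ such that $(1-\varepsilon)P^0+\varepsilon M\in\mathcal O$ whenever $M$ has a smooth density that vanishes for $\|x\|\le1/\varepsilon$. We consider the distributions
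\[
P_a=(1-\varepsilon)P^0+\varepsilon M_{G,a}.
\]
Their second marginal depends on none of $G$, $a$ and $b$. Let $W(z)$ be the first coordinate of its rank map. Under $H$, $W$ has density at most $1/\varepsilon$. Take $b=1$ where $W$ exceeds its median under $H$, and $b=-1$ elsewhere. By (\ref{eq:spread}), $\beta:=\int bW\,dH\ge\varepsilon/4$.

The first marginal of $P_a$ does not depend on $a$. Write $R=(R_1,\ldots,R_m)$ for its rank map. Under $G$, $R$ has density at most $1/\varepsilon$, and
\begin{equation}\label{eq:diff}
\rho_l(P_a)-\rho_l(P_{a'})=\varepsilon\beta\int(a-a')R_l\,dG .
\end{equation}

\emph{Step 2: The choice of $G$.} Put $L=\lceil10\sqrt n\rceil$, $h=1/(2L)$ and $\delta=2^{-n}\varepsilon h/m$. Round each coordinate of $\hat\rho$ to a multiple of $1/n$, and let $E$ be a set of possible rounded values. Let $S$ be the set of observations drawn from the component $M_{G,a}$. Given $S$ and $(X^i,\xi^i)_{i\in S}$, the probability that $\hat\rho\in E$ depends on neither $G$ nor $a$. As $E$, $S$ and the signs vary, these conditional probabilities form a finite family of functions of $(X^i)_{i\in S}$.

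Apply Lemma~\ref{lem:ramsey} to this family with $l=1$. The resulting $G$ vanishes for $\|x\|\le1/\varepsilon$. Let $V$ be as in (\ref{eq:mono}), and let $\Lambda_a$ be the law of $(\rk(V(X^1),\ldots,V(X^n)),\xi^1,\ldots,\xi^n)$ for a sample from $M_{G,a}$. Replacing the conditional probabilities by their rank approximations changes $P_a^n(\hat\rho\in E)$ by at most $2^n\delta\le1/20$. Hence, for all $a$, $a'$ and $E$,
\begin{equation}\label{eq:tv}
|P_a^n(\hat\rho\in E)-P_{a'}^n(\hat\rho\in E)|\le\tfrac1{10}+\mathrm{TV}(\Lambda_a,\Lambda_{a'}).
\end{equation}

\emph{Step 3: A volume bound.} In Steps 3 and 4, $R$ and $V$ are random variables on $(\R^m,G)$. Split $I_*=[1/4,3/4]$ into consecutive intervals $I_1,\ldots,I_L$ of length $h$, and put
\[
\Delta=\sum_{i\le L}\ \inf_{u\in\R^m}\E\big[\|R-u\|_1\,1\{V\in I_i\}\big].
\]
Given $V\in I_i$, the density of $R$ is at most $1/(\varepsilon h)$. A cube of half-side $r=\frac12(\varepsilon h/2)^{1/m}$ therefore has conditional probability at most $1/2$. It follows that
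\begin{equation}\label{eq:delta}
\Delta\ge Lh\cdot\frac r2=\frac18\Big(\frac{\varepsilon h}2\Big)^{1/m}.
\end{equation}

\emph{Step 4: Two hypotheses.} We find $a$, $a'$ and $l$ such that
\begin{equation}\label{eq:two}
\mathrm{TV}(\Lambda_a,\Lambda_{a'})\le\tfrac1{10},\qquad\big|\E[(a-a')R_l]\big|\ge\frac{\Delta}{6m}-h .
\end{equation}
Let $w(v)=\E[R\mid V=v]$. In the definition of $\Delta$, take $u=w(v')$ and average over $v'\in I_i$. This gives
\[
\Delta\le\E\|R-w(V)\|_1+\frac1h\int_{-h}^h\int_{I_*}\|w(v+t)-w(v)\|_1\,dv\,dt .
\]
So at least one of the following two cases occurs.

In the first case, $\E|R_l-w_l(V)|\ge\Delta/(3m)$ for some $l$. Put $\zeta=\sgn(R_l-w_l(V))$, $a=\frac12(\zeta-\E[\zeta\mid V])$ and $a'=0$. Since $\E[a\mid V]=0$, we have $\Lambda_a=\Lambda_{a'}$ and $\E[aR_l]=\frac12\E|R_l-w_l(V)|$. Thus (\ref{eq:two}) holds.

In the second case, $\int_{I_*}|g|\ge\Delta/(3m)$ for $g(v)=w_l(v+t)-w_l(v)$, with some $l$ and some $|t|\le h$. Let $\bar\zeta$ be the average of $\sgn g$ over $I_*$. Put $\alpha=\frac12(\sgn g-\bar\zeta)$ on $I_*$ and $\alpha=0$ elsewhere, and take $a=\alpha(V)$ and $a'=\alpha(V-t)$. Since $0\le w_l\le1$, we have $|\int_{I_*}g|\le h$. Hence
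\[
\E[(a'-a)R_l]=\int_{I_*}\alpha g\ge\frac\Delta{6m}-h .
\]
Let $\varphi$ be the increasing homeomorphism of $[0,1]$ that equals $v+t$ on $I_*$ and is affine on the two remaining intervals. Applying $\varphi$ does not change ranks. Under $M_{G,a}$ we have $\E[\xi\mid\varphi(V)=v]=\alpha(v-t)$. So the law of $(\varphi(V),\xi)$ under $a$ differs from that of $(V,\xi)$ under $a'$ only through its first marginal. The Kullback--Leibler divergence between them is $-\frac14\log(1-16t^2)\le8h^2$. Pinsker's inequality gives $\mathrm{TV}(\Lambda_a,\Lambda_{a'})\le2h\sqrt n\le1/10$, and (\ref{eq:two}) holds again.

\emph{Step 5: Proof of part (1).} Put $s=\frac14\varepsilon^2(\Delta/(6m)-h)$. Since $m\ge2$, (\ref{eq:delta}) gives $s/2-2/n\ge cn^{-1/(2m)}$ for $n\ge n_0$, where $c$ and $n_0$ depend only on $\varepsilon$ and $m$. By (\ref{eq:diff}) and (\ref{eq:two}), $|\rho_l(P_a)-\rho_l(P_{a'})|\ge s$. Apply (\ref{eq:tv}) to the set $E$ of values whose $l$-th coordinate is at distance less than $s/2$ from $\rho_l(P_a)$. Under one of $P_a$ and $P_{a'}$, the rounded estimator errs by at least $s/2$ with probability at least $2/5$.

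It remains to smooth this distribution. Approximate its two factors, $a$ (or $a'$) in $L^1(G)$ and $b$ in $L^1(H)$, by smooth functions with mean zero and values in $[-1,1]$. The marginals, and hence the rank maps, are unchanged. The resulting distributions belong to $\mathcal O$, and they converge in total variation, with convergence of $\rho$. Under one of them the unrounded estimator errs by at least $s/2-2/n$ with probability at least $1/3$.

\emph{Step 6: Proof of part (2).} Let $\hat\rho_n$ be consistent on $\mathcal S$. For an integer $M$, let $\mathcal F_M$ be the set of $P\in\mathcal S$ such that
\[
P^n(\|\hat\rho_n-\rho(P)\|_\infty>Mr_n)\le1/4\quad\text{for all }n\ge M .
\]
This set is closed. Indeed, let a sequence in $\mathcal F_M$ converge to $P$, and pass to a subsequence along which the values of $\rho$ converge to some $\rho_*$. Convergence in total variation and Fatou's lemma give the displayed inequalities for $P$ with $\rho_*$ in place of $\rho(P)$. Consistency and $r_n\to0$ then force $\rho_*=\rho(P)$.

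By part (1), $\mathcal F_M$ has empty interior. Every $P$ at which the error is $O_P(r_n)$ belongs to some $\mathcal F_M$, so such $P$ form a meager set. An estimator with this rate at every $P$ would be consistent at every $P$, which contradicts Baire's theorem. \qed

\subsection{Proof of Theorem~\ref{thm:monotone}}

(1) We improve (\ref{eq:delta}). Let $[p_i,q_i]$ be the smallest closed interval that carries $R_1$ given $V\in I_i$. Since $h>\delta$, (\ref{eq:mono}) gives $p_{i+2}\ge q_i-2\delta\sqrt m$. Summing separately over even and odd $i$,
\[
\sum_{i\le L}(q_i-p_i)\le2+2L\delta\sqrt m\le3 .
\]
So $q_i-p_i\le6/L=12h$ for at least half of the indices. For these indices, the conditional density of $R_2$ is at most $12h/(\varepsilon h)=12/\varepsilon$. By (\ref{eq:spread}), $\Delta\ge(L/2)\,h\,\varepsilon/48=\varepsilon/192$. The rest of the proof of Theorem~\ref{thm:lower} is unchanged.

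(2) Regard the statistic as a function of $(X^i,W^i)_{i\le n}$, where $W=(U_2,\ldots,U_K)$. Average both vector copula densities, in the variable $W$, over the cells of a fine dyadic partition. This changes the two means by arbitrarily little, uniformly in $P_1$, and the two laws of $(U_{1l},W)$ still agree. Let $\kappa$ be the cell containing $W$. Given $(X,\kappa)$, $W$ is now uniform on $\kappa$. Hence each mean has the form $\E f_{\kappa^1,\ldots,\kappa^n}(X^1,\ldots,X^n)$, for one finite family of functions that depends on neither $P_1$ nor the vector copula.

Apply Lemma~\ref{lem:ramsey} to this family and the given $l$, and take $P_1=G$. Both $V$ and $U_{1l}$ are uniform. By (\ref{eq:mono}), up to a null set,
\[
\{x':V(x')<V(x)-\delta\}\subset\{x':R_l(x')\le R_l(x)+2\delta\sqrt m\},
\]
where $R=R_G$. Taking probabilities, and arguing symmetrically, gives $|V-U_{1l}|\le\delta(1+2\sqrt m)$ almost surely. The ranks of the $X_l^i$ and of the $U_{1l}^i$ therefore agree with probability tending to one as $\delta\to0$. So each mean differs by $o(1)$ from
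\[
\E\,\tilde f_{\kappa^1,\ldots,\kappa^n}(\rk(U_{1l}^1,\ldots,U_{1l}^n)),
\]
which is the same for the two vector copulas.

(3) Consider the probability of an event determined by the statistic. By part (2) with $l=1$, it is unchanged when $U_{12},\ldots,U_{1d_1}$ are replaced by new independent uniform variables. By part (2) with $l=2$, it is unchanged when $U_{11}$ is then replaced as well. The proof of part (2) applies to any block, so we may repeat this for each block. The probability thus equals its value under the independence vector copula. \qed

\subsection{Proof of Theorem~\ref{thm:rigid}}

\emph{Condition (1) implies (2) and (4).} Let $\Gamma$ be the classical copula of $(\tau_k(Y_k))_{k\le K}$. It is the law of $(\sigma_k^{-1}(U_k))_{k\le K}$, so it depends only on $C_P$. Let $r_k^i$ be the rank of $\tau_k(Y_k^i)$, and let $\hat\Gamma_n$ spread mass $1/n$ uniformly on each box $\prod_k((r_k^i-1)/n,r_k^i/n]$. This is a margin-free random copula. It is uniformly consistent for $\Gamma$, by (\ref{eq:vc}) and the Lipschitz property of copulas.

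The map $\Gamma\mapsto(\sigma_1,\ldots,\sigma_K)\#\Gamma$ is weakly continuous on copulas, because the marginals are fixed and each $\sigma_k$ can be approximated in $L^1$ by continuous maps. Copulas form a compact set on which weak and uniform convergence coincide, so the map is uniformly continuous. The image of $\hat\Gamma_n$ is therefore a margin-free, uniformly consistent estimator of $C_P$. Finally, by (\ref{eq:scalar}), $Q_{G'}\circ R_G$ preserves the order of the values of $\tau$ outside a null set. This gives full invariance.

\emph{Condition (2) implies (3).} Use the statistics $\hat C_n(q)$, with $n\ge1$ and $q$ rational.

\medskip
For the remaining implications fix any block, renumbered as the first. In the binary submodel let $b$ be the sign of $U_{21}-1/2$. Let $\mathcal A$ be the set of Borel functions $\alpha:[0,1]^m\to[-1,1]$ with $\int\alpha\,d\mu=0$. The vector copula of $M_{G,\alpha\circ R_G}$ has density $1+\alpha(u_1)\sgn(u_{21}-1/2)$, whatever $G$ is. So condition (3) implies the following.
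\begin{quote}
(H) There are countably many bounded statistics $\phi$ whose means $\Psi_\phi(\alpha)$ under $M_{G,\alpha\circ R_G}$, $\alpha\in\mathcal A$, do not depend on $G$ and together determine $\alpha$ almost everywhere.
\end{quote}
Two lemmas complete the proof. In both, $G_0$ is the standard normal distribution on $\R^m$.

\begin{lemma}\label{lem:H}
Under \emph{(H)}, the rank system of the first block is scalar.
\end{lemma}

\begin{proof}
Call a bounded Borel function $g$ on $([0,1]^m)^j$ \emph{estimable} if there are an integer $r$ and a bounded Borel function $k$ such that, for every $G$,
\begin{equation}\label{eq:est}
g(R_G(x^1),\ldots,R_G(x^j))=\int k(x^1,\ldots,x^j;y^1,\ldots,y^r)\,G^r(dy)\quad G^j\text{-a.e.}
\end{equation}

\emph{Step 1: The means are determined by estimable functions.} We may assume that each $\phi$ is symmetric in its $n$ observations. Put $\phi_j=\int\phi\prod_{i\le j}b(z^i)\,H^n(dz)$ and
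\[
h_j^G(x^1,\ldots,x^j)=\int\phi_j\,d\big[(\delta_{x^1}-G)\otimes\cdots\otimes(\delta_{x^j}-G)\otimes G^{n-j}\big],
\]
where $\delta_x$ is a point mass. Expanding the likelihood and using $\int\alpha\,d\mu=0$ gives
\[
\Psi_\phi(\alpha)=\sum_{j=0}^n\binom nj\int h_j^G(Q_G(u^1),\ldots,Q_G(u^j))\prod_{i\le j}\alpha(u^i)\,\mu^j(du).
\]
Replacing $\alpha$ by $t\alpha$ shows that each term is independent of $G$. The kernel of the $j$-th term is symmetric and integrates to zero in each variable, so by polarization it is determined by that term. It is therefore almost everywhere independent of $G$, and the formula for $h_j^G$ shows that it is estimable. We obtain a countable family $\mathcal G$ of symmetric estimable functions such that the numbers $\int g\prod_i\alpha(u^i)\,d\mu^j$, $g\in\mathcal G$, determine $\alpha$.

\emph{Step 2: Estimable functions of one variable separate points.} Say that a coupling of $\mu$ with itself \emph{preserves} $\mathcal G$ if, for independent pairs $(U^i,\bar U^i)$ drawn from it, $g(U^1,\ldots,U^j)=g(\bar U^1,\ldots,\bar U^j)$ almost surely for all $g\in\mathcal G$. Such a coupling is diagonal. Indeed, for $\alpha\in\mathcal A$ put $\bar\alpha(\bar U)=\E[\alpha(U)\mid\bar U]$. The functions $\alpha$ and $\bar\alpha$ give the same numbers in Step 1, so $\alpha=\bar\alpha$. Hence $\E(\alpha(U)-\alpha(\bar U))^2=0$. Taking $\alpha(u)=u_l-1/2$ for each $l$ gives $U=\bar U$.

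For $u\in[0,1]^m$, put $U^0=u$ and let $U^1,U^2,\ldots$ be independent with law $\mu$. Consider the array of all values $g(U^{i_1},\ldots,U^{i_j})$, with $g\in\mathcal G$ and distinct nonnegative indices. Its law is determined by its countably many moments, which we list as $f(u)=(f_1(u),f_2(u),\ldots)$. Each $f_j$ is estimable, as one sees by multiplying identities (\ref{eq:est}) and integrating out all variables except the one with index $0$.

Suppose $f(u)=f(\bar u)$. Couple the sequences $(U^i)_{i\ge1}$ and $(\bar U^i)_{i\ge1}$ attached to $u$ and $\bar u$ so that their arrays coincide and the sequences are conditionally independent given this array. A finite permutation of the positive indices preserves the joint law of each sequence with the array. So the pairs $(U^i,\bar U^i)$ are exchangeable. By de Finetti's theorem they are independent given a random common law, and this law has marginals $\mu$ by the law of large numbers. Almost surely it makes the two arrays equal. It then preserves $\mathcal G$ and is diagonal. The entries involving the index $0$ now give
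\begin{equation}\label{eq:twins}
g(u,\cdot)=g(\bar u,\cdot)\quad\text{almost everywhere, for all }g\in\mathcal G .
\end{equation}
Finally, couple $U\sim\mu$ with a conditionally independent copy $\bar U$ given $f(U)$. Then $f(U)=f(\bar U)$. Using (\ref{eq:twins}) in one argument at a time, we see that this coupling preserves $\mathcal G$. So it is diagonal, which means that $f$ is one-to-one outside a null set.

\emph{Step 3: The law of $f$ is carried by a polynomial curve.} Let $k_j$ and $r_j$ represent $f_j$ in (\ref{eq:est}), and write $f_j^G(x)=\int k_j(x;y)\,G^{r_j}(dy)$. For every $G$, the law of $f^G(X)$ with $X\sim G$ is the law of $f(U)$. Apply Lemma~\ref{lem:ramsey} to $k_1,\ldots,k_J$ with $\delta=1/J$. For $j\le J$, the function $f_j^G$ is within $1/J$ in $L^1(G)$ of $\gamma_{j,J}(V)$, where
\[
\gamma_{j,J}(v)=\E\,\tilde k_j(\rk(v,V^1,\ldots,V^{r_j}))
\]
and the $V^i$ are independent and uniform. This is a polynomial of degree at most $r_j$, bounded on $[0,1]$ by $\|k_j\|_\infty$. Along a subsequence of $J$, each $\gamma_{j,J}$ converges to a polynomial $\gamma_j$. Hence $f(U)$ has the law of $\gamma(V)=(\gamma_1(V),\gamma_2(V),\ldots)$, with $V$ uniform on $[0,1]$.

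\emph{Step 4: A scalar coordinate.} By Step 2 some $\gamma_j$, say $\gamma_1$, is nonconstant. By the L\"uroth--Noether theorem, the field generated by the $\gamma_j$ is $\R(\omega)$ for a polynomial $\omega$. Thus $\gamma_j=\chi_j(\omega)$ with $\chi_j$ rational. Each $\chi_j$ is a polynomial, since $\omega$ maps $\mathbb C$ onto $\mathbb C$ and $\gamma_j$ has no pole. Also $\omega=p_1(\gamma)/p_2(\gamma)$, for polynomials $p_1,p_2$ in finitely many variables with $p_2(\gamma)\not\equiv0$.

Put $w=p_1(f)/p_2(f)$. Then $(w(U),f(U))$ has the law of $(\omega(V),\gamma(V))$. So, almost everywhere, $p_2(f)\ne0$ and $f_j=\chi_j(w)$ for all $j$. In particular $w$ is one-to-one outside a null set. Its distribution function $N$ is that of $\omega(V)$. It is absolutely continuous, continuously differentiable outside a finite set, and strictly increasing on the interval $\omega([0,1])$.

\emph{Step 5: The order given by $w$ does not depend on the marginal.} Fix $G$, and put $G_t=(1-t)G_0+tG$ for $0\le t\le1$. Each $f_j^{G_t}(x)$ is a polynomial in $t$. For almost every $x$, the rational function
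\[
w_t(x)=p_1(f^{G_t}(x))/p_2(f^{G_t}(x))
\]
is defined, lies in $\omega([0,1])$ and satisfies $\chi_1(w_t(x))=f_1^{G_t}(x)$ at every rational $t\in[0,1)$. This identity then holds for all $t$. As $\chi_1$ is nonconstant, $w_t(x)$ has no pole, and it is a polynomial in $t$ of degree at most $r_1$. Its values on $[0,1]$ are bounded uniformly in $x$, and hence so is its derivative $\dot w_t(x)$. For each $t\in[0,1]$ we have $w_t=w\circ R_{G_t}$, $G_t$-almost everywhere.

For smooth $\psi$, the integral $\int\psi(w_t)\,dG_t$ is therefore constant in $t$. Put $S_t(v)=(G-G_0)\{w_t\le v\}$. Differentiation at $t\in(0,1)$ gives
\[
\int\psi'(w_t)\dot w_t\,dG_t=-\int\psi(w_t)\,d(G-G_0)=\int\psi'(v)S_t(v)\,dv .
\]
Because $w_t$ is one-to-one outside a null set, $\dot w_t$ is almost everywhere a Borel function of $w_t$. Since $\psi$ is arbitrary, $N'(w_t)\dot w_t=S_t(w_t)$ almost everywhere.

Put $F_t(x)=N(w_t(x))$. As a function of $t$, it is continuous, piecewise monotone and continuously differentiable outside a finite set, hence absolutely continuous. By Fubini's theorem, for $x$ in a set $E$ of full Lebesgue measure, $\partial_tF_t(x)=S_t(w_t(x))$ for almost every $t$. As measures, $|G-G_0|\le G_t/(t(1-t))$. So for $x,x'\in E$ and almost every $t$,
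\[
|\partial_t(F_t(x)-F_t(x'))|\le\frac{|F_t(x)-F_t(x')|}{t(1-t)} .
\]
By Gronwall's inequality, the sign of $F_t(x)-F_t(x')$ is constant on $(0,1)$. The set $E_x=\{x'\in E:F_t(x')\le F_t(x)\}$ is thus the same for all $t\in(0,1)$. As $F_t$ is uniform under $G_t$, we have $F_t(x)=G_t(E_x)$. By continuity this also holds at $t=0$ and $t=1$.

Let $\tau=N\circ w\circ R_{G_0}$. It does not depend on $G$, is one-to-one outside a null set, and equals $F_0$ almost everywhere. The set $E_x$ is contained in $\{F_0\le F_0(x)\}$, and both have $G_0$-measure $F_0(x)$. They therefore differ by a Lebesgue null set. Hence, for $G$-almost every $x$,
\[
N(w(R_G(x)))=F_1(x)=G(E_x)=G\{\tau\le\tau(x)\}.
\]
This is (\ref{eq:scalar}), with $\sigma$ the almost everywhere inverse of $N\circ w$.
\end{proof}

\begin{remark}\label{rem:small}
Suppose (H) is assumed only for $G$ in a convex class of positive densities whose linear span is dense in $L^1$, such as the finite Gaussian mixtures. Then (\ref{eq:scalar}) holds on that class. To see this, take $G_0$ in the class. Only Step 3 leaves the class, and it needs only that the law of $f^G(X)$ be the same for all $G$. Each moment of this law is a continuous polynomial function of the density. Being constant on the class, it is constant on its closed affine hull, which contains every density.
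\end{remark}

\begin{lemma}
Condition \emph{(4)} implies \emph{(H)}.
\end{lemma}

\begin{proof}
For a probability density $p$ on $[0,1]^m$ and a marginal $G$ with positive density, let $G^{[p]}=(p\circ R_G)G$. Every absolutely continuous marginal has the form $G_0^{[p]}$. Put $T_p=R_{G_0^{[p]}}\circ Q_{G_0}$. Full invariance gives $R_{G^{[p]}}=T_p\circ R_G$.

If $C$ is the vector copula of $M_{G,a}$ and $q\in[0,1]^m$ is rational, then
\[
\int a\,1\{R_G\le q\}\,dG=\mu([0,q])-2C(q,\tfrac12,1,\ldots,1).
\]
So there are bounded statistics $t_{n,q}$ whose means are within $\varepsilon_n\to0$ of this integral, for all $G$ and $a$. After conditioning, they are functions of $(X^i,\xi^i)_{i\le n}$. Fixing the signs gives countably many functions of the $X^i$. Apply Lemma~\ref{lem:ramsey} to the first $J$ of them, with $l=1$, and mix the resulting distribution with a small amount of $G_0$. We obtain $G_J$, with positive density, under which these functions are within $1/J$ in mean of functions of the ranks.

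Let $V_J$ be the probability integral transform of the first coordinate under $G_J$, and let $\pi_J$ be the law of $(R_{G_J},V_J)$. Along a subsequence, $\pi_J$ converges weakly to some $\pi$, and the rank functions converge to functions $\tilde t_{n,q}$ of ranks and signs. The marginals of $\pi_J$ are uniform, so $\int\psi_1(u)\psi_2(v)\,d\pi_J$ converges to the same integral under $\pi$ whenever $\psi_1$ is integrable and $\psi_2$ is continuous. The distribution function $F_{p,J}$ of $v$ under $p(u)\pi_J$ therefore converges uniformly to the continuous distribution function $F_p$ of $v$ under $p(u)\pi$.

Let $\chi:[0,1]\to[-1,1]$ be continuous with mean zero. Consider the binary submodel with marginal $G_J^{[p]}$ and $a=\chi(F_{p,J}(V_J))$. The law of the ranks and signs depends only on $\chi$. The error of the rank approximation still tends to zero, because the likelihood ratio $\prod_{i\le n}p(R_{G_J}(X^i))$ has an integrable law under $G_J^n$ that does not depend on $J$. So the mean of $t_{n,q}$ has a limit, as $J\to\infty$, that does not depend on $p$. Letting $n\to\infty$, we conclude that
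\[
\int p(u)\,\chi(F_p(v))\,1\{T_p(u)\le q\}\,d\pi
\]
does not depend on $p$. This is also true for constant $\chi$. Comparison with $p=1$ gives
\begin{equation}\label{eq:inv}
(T_p,F_p)\#(p\,\pi)=\pi .
\end{equation}

Now take a sample from $M_{G,\alpha\circ R_G}$ with $G=G_0^{[p]}$. Draw $V^i$ independently from the conditional law of $v$ under $\pi$ given $u=R_{G_0}(X^i)$. By (\ref{eq:inv}), $(R_G(X^i),F_p(V^i))$ has law $\pi$. Hence the joint law of the ranks of the $V^i$ and the signs does not depend on $G$. Let $\phi_{n,q}$ be the conditional mean of $\tilde t_{n,q}(\rk(V^1,\ldots,V^n),\xi^1,\ldots,\xi^n)$ given the sample. Its mean does not depend on $G$. By weak convergence and the absence of ties, this mean is the limit of the means of $t_{n,q}$ under $M_{G_J,\alpha\circ R_{G_J}}$. It is thus within $\varepsilon_n$ of $\int_{[0,q]}\alpha\,d\mu$. These means determine $\alpha$.
\end{proof}

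\subsection{Proof of Corollary~\ref{cor:shift}}

Suppose that a block of dimension $m\ge2$ has a scalar rank system. We may normalize $\tau$ to be uniform under $G_0$. Let $G_y$ be $G_0$ shifted by $y\in\R^m$. Applying shift invariance to $M_{G_0,\alpha\circ R_{G_0}}$ with $\alpha(u)=u_l-1/2$, for each $l$, gives $R_{G_y}(x)=R_{G_0}(x-y)$ almost everywhere. By (\ref{eq:scalar}),
\[
\tau(x-y)=\varphi_y(\tau(x))\ \text{ a.e.},\qquad\text{where }\varphi_y(v)=G_y\{\tau\le v\}.
\]
The function $\varphi_y(v)$ is continuous in each variable. It follows that $\varphi_{y+y'}=\varphi_y\circ\varphi_{y'}$, so the $\varphi_y$ are commuting increasing homeomorphisms of $[0,1]$.

A continuous map from $\R^m$ to $\R$ is not one-to-one. Hence $\varphi_{y_0}(1/2)=1/2$ for some $y_0\ne0$. By commutativity, $\varphi_{y_0}$ fixes every point of the interval $I=\{\varphi_y(1/2):y\in\R^m\}$. If $I$ has positive length, then $\tau(x-y_0)=\tau(x)$ on a set of positive measure, which contradicts the injectivity of $\tau$. If $I=\{1/2\}$, then $\{\tau\le1/2\}$ is invariant under every translation, up to null sets. It is then null or conull, whereas its $G_0$-measure is $1/2$. \qed

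\subsection{Proof of Proposition~\ref{prop:median}}

Since $G(A_s)=2^{-|s|}$, the digits of the address are independent fair bits. Hence $R_G\#G=\mu$, and $R_G(x)$ determines the address outside a null set.

Measure each side of a box by its standard normal probability. A cut in direction $l$ produces two equally likely boxes whose $l$-th sides add up to that of their parent, and it leaves the other sides unchanged. The expected size of each side of the box containing $X$ is therefore halved every $m$ cuts. So all sides decrease to zero almost surely, and the address determines $X$.

Increasing transformations of the coordinates carry the boxes of one distribution to those of the other, up to null sets. If the coordinates are independent, the cuts occur at their dyadic quantiles, so $R_G(x)=(F_1(x_1),\ldots,F_m(x_m))$. This is the gradient of a convex function. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

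\emph{Step 1: Errors do not multiply down the tree.} Consider one block. Put $T_s=\{i:X^i\in A_s\}$ and $E_s=\max(|S_s\setminus T_s|,|T_s\setminus S_s|)$. Let $s'$ be a child of $s$. The sets $S_{s'}$ and $T_{s'}$ are obtained from $S_s$ and $T_s$ by requiring the same coordinate to lie in one of two nested half-lines. So either $S_{s'}\setminus T_{s'}\subset S_s\setminus T_s$ or $T_{s'}\setminus S_{s'}\subset T_s\setminus S_s$. In both cases $E_{s'}\le E_s+\big||S_{s'}|-|T_{s'}|\big|$. Hence, for $|s|\le J$,
\begin{equation}\label{eq:Xi}
E_s\le\Xi:=\sum_{j=1}^J\max_{|s'|=j}\big||S_{s'}|-|T_{s'}|\big| .
\end{equation}
For $|s|=j\le J$, the size $|S_s|$ is within $1$ of $n2^{-j}$. The size $|T_s|$ is binomial with mean $n2^{-j}\ge1/2$, so its fourth central moment is at most $5(n2^{-j})^2$. Bounding a maximum by the $\ell^4$ norm gives
\begin{equation}\label{eq:EXi}
\E\,\Xi\le J+5^{1/4}\sqrt n\sum_{j\ge1}2^{-j/4}\le10\sqrt n .
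\end{equation}

\emph{Step 2: Half-spaces.} Almost surely, for $|s|\le J$, the true rank of $X^i$ lies in $B_s$ exactly when $i\in T_s$. The empirical rank does so exactly when $i\in S_s$. Put $q=\lfloor(\log_2n)/(2d)\rfloor$. For $t\in[0,1]$, put $t'=2^{-q}\lfloor2^qt\rfloor$.

Using one layer of cubes for each binary digit of $t'$, write $\{u\in(0,1]^m:u_l\le t'\}$ as a union of at most $\sum_{j\le q}2^{j(m-1)}\le2\cdot2^{q(d-1)}$ dyadic cubes. Each is a box $B_s$ with $|s|\le J$. The slab $\{t'<u_l\le t'+2^{-q}\}$ consists of at most $2^{q(d-1)}$ further cubes. It contains at most $n2^{-q}+2^{q(d-1)}$ empirical ranks, and at most $2^{q(d-1)}\Xi$ more true ranks than that. By (\ref{eq:Xi}), the number of observations for which exactly one of the two ranks satisfies $u_l\le t$ is at most
\[
(5\,\Xi+2)\,2^{q(d-1)}+2n2^{-q}.
\]
This bound does not depend on $t$. By (\ref{eq:EXi}), its mean is at most $56\,n^{1-1/(2d)}$.

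\emph{Step 3: Conclusion.} Let $C_n$ be the empirical distribution function of the true ranks. Summing over the $D$ coordinates gives $\E\|\hat C_n^{\mathrm{med}}-C_n\|_\infty\le56\,D\,n^{-1/(2d)}$. Apply (\ref{eq:vc}) to $C_n-C_P$. \qed

\subsection{Proof of Theorem~\ref{thm:param}}

Consider the quotients $(c_\theta-c_{\theta'})/\|\theta-\theta'\|$ with $\theta\ne\theta'$. Every sequence of them has a subsequence that converges in $L^1$, either to another quotient or to a derivative in a unit direction. Their closure is thus compact and does not contain zero. Dyadic averaging converges to the identity uniformly on compact subsets of $L^1$. So there are $q$ and $\kappa>0$ such that
\[
\sum_B\Big|\int_Bc_\theta-\int_Bc_{\theta'}\Big|\ge\kappa\|\theta-\theta'\|\quad\text{for all }\theta,\theta'\in\Theta .
\]
It follows that $\kappa\|\hat\theta_n-\theta\|\le2\sum_B|\hat p_B-\int_Bc_\theta|$.

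If $n\ge2^{qd}$, each $B$ is a product of $K$ boxes of depth at most $J$. By (\ref{eq:Xi}), the numbers of empirical and true ranks in $B$ differ by at most the sum of the variables $\Xi$ over the blocks. By (\ref{eq:EXi}) and the binomial variance, $\E|\hat p_B-\int_Bc_\theta|\le(10K+1)/\sqrt n$. Sum over the $2^{qD}$ cubes. Smaller values of $n$ are covered by enlarging $A'$, since $\Theta$ is bounded. \qed

\end{document}
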